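# A short convergence proof for two inexact proximal point methods for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iusem and Nasri proved convergence theorems for two inexact proximal point methods for equilibrium problems in reflexive Banach spaces. They assume that a solution exists, that the bifunction has certain generalized monotonicity properties, and that the Bregman function is sufficiently regular. Under their hypotheses, we derive these theorems from one descent inequality, valid for both methods. The monotone case follows from the same argument, with no use of maximal monotone operators. The proof, including solvability of the subproblems, needs only weak compactness and separation of convex sets.

**Keywords:** Bregman distance, Equilibrium problem, Fejér monotonicity, Proximal point method, Relative error.

## 1 Introduction

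Throughout, $K$ is a nonempty closed convex subset of a real reflexive Banach space $B$, and $f:K\times K\to\mathbb R$ has the following properties.

P1: $f(x,x)=0$ for every $x\in K$.

P2: Each function $f(x,\cdot)$ is convex and lower semicontinuous.

P3: Each function $f(\cdot,y)$ is upper semicontinuous.

A point $x^*\in K$ solves the equilibrium problem $\mathrm{EP}(f,K)$ if $f(x^*,y)\ge0$ for all $y\in K$. We write $S(f,K)$ for the set of such points. Convex minimization, variational inequalities and Nash equilibria all fit this model (see [2]).

The proximal point method, studied for monotone operators by Rockafellar [16], replaces a problem by a sequence of regularized ones. Solodov and Svaiter showed that these may be solved with a fixed relative error, if each approximate solution is followed by a projection [17] or by an extragradient step [18]. Iusem and Gárciga Otero [8] carried both devices to Banach spaces. For equilibrium problems in Hilbert spaces, see [6] and [11].

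Iusem and Nasri [10] combined these lines of work. Given an iterate $x^j$, their two algorithms compute a solution $\tilde x^j$ of $\mathrm{EP}(f_j^e,K)$, where

$$f_j^e(x,y)=f(x,y)+\gamma_j\langle g'(x)-g'(x^j),y-x\rangle-\langle e^j,y-x\rangle. \tag{1}$$

Here $g$ is an auxiliary convex function, $\gamma_j$ is a regularization parameter and $e^j$ is an error. Algorithm I then projects $x^j$ onto a hyperplane, while Algorithm II takes an extragradient step.

The main results of [10] are its Theorems 5.5 and 5.8. They assume that $S(f,K)\ne\emptyset$, together with the conditions on $f$, $g$ and $\gamma_j$ recalled in Sections 2 and 4. Their first conclusion is that $\{\tilde x^j\}$ solves the problem asymptotically. If each $f(\cdot,y)$ is weakly upper semicontinuous, the weak cluster points of $\{x^j\}$ are solutions, and under one more condition on $g$ the whole sequence converges weakly. For monotone $f$, Theorem 6.8 of [10] replaces weak upper semicontinuity by an extension property of $f(x,\cdot)$. Later work includes strongly convergent modifications [13], [19] and more general Bregman regularizations [3].

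We prove the three theorems together. The decrease of the Bregman distance to a point $z$ during one iteration is an affine function of $z$, and it is at least as large at a solution as at $\tilde x^j$. It therefore suffices to estimate it at $\tilde x^j$. For Algorithm II this is the known computation of [18], also used in [8], [10] and [12]. Our contribution is the estimate (14) below, which yields the same descent inequality for Algorithm I and so removes its separate asymptotic analysis. For monotone $f$ we use Minty's argument [14], as is customary in Hilbert spaces (cf. [6]). This makes both the operator reformulation in [10] and the extension property unnecessary. The outer structure of the proof, Fejér monotonicity followed by Opial's uniqueness argument, is classical (see [1], [15]).

Section 2 lists the hypotheses and their elementary consequences. Section 3 shows that the subproblems are solvable, and Section 4 describes the algorithms. Section 5 contains the convergence proof and compares it with that of [10].

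## 2 Preliminary results

We denote the dual of $B$ by $B^*$, its norm by $\|\cdot\|_*$, and the pairing by $\langle\cdot,\cdot\rangle$. A weak cluster point of a sequence is the weak limit of a subsequence. We use the following textbook facts without proof.

- Bounded closed convex subsets of $B$ are weakly compact, and bounded sequences have weak cluster points.
- Closed convex sets are weakly closed. A proper convex lower semicontinuous function is weakly lower semicontinuous and has a continuous affine minorant.
- Two disjoint nonempty convex subsets of $\mathbb R^m$ can be separated by a nonzero linear functional.

Fix a convex, Gâteaux differentiable function $g:B\to\mathbb R$. Its *Bregman distance* and its *modulus of total convexity* are

$$D(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle,\qquad \nu(x,t)=\inf\{D(y,x):\|y-x\|=t\}.$$

Since $g$ is the supremum of its tangent affine functions, $D(\cdot,x)$ is nonnegative, convex and lower semicontinuous. Expanding the definition gives the three-point identity of [5] and its special case $z=x$:

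$$D(z,x)-D(z,y)=D(y,x)+\langle g'(y)-g'(x),z-y\rangle, \tag{2}$$

$$D(x,y)+D(y,x)=\langle g'(x)-g'(y),x-y\rangle. \tag{3}$$

We keep the labels of [10] for the hypotheses on $g$. The coercivity condition H5, also assumed there, will not be needed.

H1: For each $x\in B$, the function $D(x,\cdot)$ has bounded sublevel sets.

H2: If $C\subset B$ is bounded and $t>0$, then $\inf_{x\in C}\nu(x,t)>0$.

H3: On each bounded set, $g'$ is uniformly continuous.

H4: $g'(B)=B^*$.

H6: If $\{y^j\},\{z^j\}\subset K$ have distinct weak limits $y,z$, then $\liminf_{j\to\infty}|\langle g'(y^j)-g'(z^j),y-z\rangle|>0$.

The next facts are standard (see [4], [8]).

**Proposition 2.1.** *Let $g$ satisfy H2.*

*i) If $\|y-x\|\ge t>0$, then*
$$D(y,x)\ge t^{-1}\|y-x\|\,\nu(x,t). \tag{4}$$

*ii) $D(y,x)>0$ for $y\ne x$, the sublevel sets of $D(\cdot,x)$ are bounded, and $g'$ is injective.*

*iii) If H3 also holds, $\{x^j\}$ is bounded and $D(y^j,x^j)\to0$, then $\|y^j-x^j\|\to0$ and $\|g'(y^j)-g'(x^j)\|_*\to0$.*

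*Proof.* With $s=t/\|y-x\|$, convexity gives $\nu(x,t)\le D(x+s(y-x),x)\le sD(y,x)$, which is (4). Item (ii) follows from (4), H2 and (3).

For (iii), fix $t>0$. For large $j$ we have $D(y^j,x^j)<\inf_k\nu(x^k,t)$, and so $\|y^j-x^j\|<t$ by (4). Thus $\|y^j-x^j\|\to0$. Both sequences are then bounded, and H3 applies. □

The bifunction $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ on $K\times K$. Four related conditions appear in [10]. In the last two, $z=\sum_i\lambda_iy_i$ is any finite convex combination of points $y_i\in K$.

P4: For some $\theta\ge0$, we have $f(x,y)+f(y,x)\le\theta\langle g'(x)-g'(y),x-y\rangle$ on $K\times K$.

P4\*: For $x,y\in K$, $f(x,y)\ge0$ implies $f(y,x)\le0$.

P4′: $\min_if(y_i,z)<0$ whenever there are at least two points $y_i$, they are distinct, and all $\lambda_i$ are positive.

P4″: $\sum_i\lambda_if(y_i,z)\le0$.

A monotone $f$ satisfies P4 with $\theta=0$. It also satisfies P4″, because P2 gives $\sum_i\lambda_if(y_i,z)\le\sum_{i,k}\lambda_i\lambda_kf(y_i,y_k)\le0$.

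In the next proposition, (i) is Minty's argument (cf. [2], [14]) and (iii) is Proposition 5.2 of [10]. Item (ii) comes from carrying a linear term through the proof of the latter.

**Proposition 2.2.** *Let $f$ satisfy P1–P3, and take $x\in K$ and $v\in B^*$.*

*i) If $f(y,x)\le0$ for all $y\in K$, then $x\in S(f,K)$.*

*ii) If P4″ holds and $f(x,y)\ge\langle v,y-x\rangle$ for all $y\in K$, then $f(y,x)\le\langle v,x-y\rangle$ for all $y\in K$.*

*iii) If one of P4\*, P4′, P4″ holds and $x\in S(f,K)$, then $f(y,x)\le0$ for all $y\in K$.*

*Proof.* By P1 it is enough to consider $y\in K\setminus\{x\}$. Put $z=(1-\lambda)x+\lambda y$ with $0<\lambda<1$.

i) We have $0=f(z,z)\le(1-\lambda)f(z,x)+\lambda f(z,y)\le\lambda f(z,y)$. Thus $f(z,y)\ge0$, and P3 gives $f(x,y)\ge0$ as $\lambda\to0$.

ii) By P4″, $\lambda f(y,z)\le-(1-\lambda)f(x,z)\le\lambda(1-\lambda)\langle v,x-y\rangle$. Divide by $\lambda$, let $\lambda\to0$ and use P2.

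iii) Under P4\* this is immediate, and under P4″ it is (ii) with $v=0$. Under P4′, the inequality $f(x,z)\ge0$ forces $f(y,z)<0$. Let $\lambda\to0$ and use P2. □

## 3 The regularized equilibrium problem

This section serves only to show that the algorithms can be carried out. In [10] the corresponding result is deduced from the existence theorem of [9]. We prove it directly, following the classical scheme for monotone problems (cf. [2]) and the separation argument of [7].

**Proposition 3.1.** *Let $f$ satisfy P1–P4 and let $g$ satisfy H2–H4. Take $\gamma>\theta$ and $b\in B^*$, and set*
$$F(x,y)=f(x,y)+\langle\gamma g'(x)-b,y-x\rangle.$$
*Then $\mathrm{EP}(F,K)$ has exactly one solution.*

*Proof.* Since $g'$ is continuous, $F$ satisfies P1–P3. Put $\alpha=\gamma-\theta$ and $G(y,x)=F(y,x)+\alpha D(x,y)$. By P4 and (3),

$$G(x,y)+G(y,x)\le0\qquad(x,y\in K). \tag{5}$$

If $x$ and $y$ both solve $\mathrm{EP}(F,K)$, then (5) gives $D(x,y)=0$. This proves uniqueness.

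For existence, consider the closed convex sets $C(y)=\{x\in K:G(y,x)\le0\}$, with $y\in K$. As $F\le G$, a point common to all of them solves $\mathrm{EP}(F,K)$, by Proposition 2.2(i).

The function $G(y,\cdot)-\alpha g$ differs from $f(y,\cdot)$ by a continuous affine function, so it has a continuous affine minorant on $K$. By H4, the linear part of this minorant equals $-\alpha g'(u)$ for some $u\in B$. Hence $G(y,\cdot)-\alpha D(\cdot,u)$ is bounded below on $K$. By Proposition 2.1(ii), $C(y)$ is bounded, and therefore weakly compact. It remains to show that any finitely many of these sets meet.

Suppose that $C(y_1)\cap\dots\cap C(y_m)=\emptyset$. Then the lower semicontinuous function $\max_iG(y_i,\cdot)$ has a minimum $\delta>0$ on the compact set $Q=\operatorname{conv}\{y_1,\dots,y_m\}$. So the convex set

$$\{r\in\mathbb R^m:\ \text{there is }x\in Q\text{ with }r_i\ge G(y_i,x)\text{ for all }i\}$$

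is disjoint from $(-\infty,\delta)^m$. Separating the two sets gives $\lambda_i\ge0$ with $\sum_i\lambda_i=1$ and $\sum_i\lambda_iG(y_i,x)\ge\delta$ for all $x\in Q$. Taking $x=y_k$ and averaging, we get $\sum_{i,k}\lambda_i\lambda_kG(y_i,y_k)\ge\delta$. This contradicts (5). □

## 4 The two inexact proximal point methods

We now recall the algorithms of [10]. Fix $x^0\in K$, a tolerance $\sigma\in[0,1)$ and parameters $\gamma_j\in(\theta,\bar\gamma]$, where $\theta$ is the constant in P4 and $\bar\gamma<\infty$.

At iteration $j$, both algorithms select a pair $(\tilde x^j,e^j)\in K\times B^*$ such that $\tilde x^j$ solves $\mathrm{EP}(f_j^e,K)$. By (1), this means that

$$f(\tilde x^j,y)\ge\langle v^j,y-\tilde x^j\rangle\quad(y\in K),\qquad\text{where}\quad v^j=\gamma_j[g'(x^j)-g'(\tilde x^j)]+e^j. \tag{6}$$

They differ in the error test and in the update.

**Algorithm I (projection).** The pair must satisfy

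$$\|e^j\|_*\le\sigma\gamma_j\begin{cases}D(\tilde x^j,x^j)&\text{if }\|\tilde x^j-x^j\|<1,\\ \nu(x^j,1)&\text{otherwise.}\end{cases} \tag{7}$$

Stop if $v^j=0$ or $\tilde x^j=x^j$. Otherwise set

$$x^{j+1}=\operatorname*{argmin}_{z\in H_j}D(z,x^j),\qquad H_j=\{z\in B:\langle v^j,z-\tilde x^j\rangle=0\}. \tag{8}$$

**Algorithm II (extragradient).** The pair must be such that the point

$$x^{j+1}=(g')^{-1}\big[g'(\tilde x^j)-\gamma_j^{-1}e^j\big] \tag{9}$$

satisfies

$$D(\tilde x^j,x^{j+1})\le\sigma D(\tilde x^j,x^j). \tag{10}$$

Stop if $\tilde x^j=x^j$. Otherwise continue from $x^{j+1}$.

**Proposition 4.1.** *Under P1–P4 and H2–H4, both algorithms are well defined. If either stops at iteration $j$, then $\tilde x^j\in S(f,K)$.*

*Proof.* Proposition 3.1, with $b=\gamma_jg'(x^j)+e^j$, provides $\tilde x^j$ for every $e^j$, and the choice $e^j=0$ passes both tests. The map $g'$ is bijective by H4 and Proposition 2.1(ii), so (9) makes sense. The minimum in (8) is attained because $D(\cdot,x^j)$ has weakly compact sublevel sets. At a minimizer $u$, the derivative $g'(u)-g'(x^j)$ vanishes on $\ker v^j$. Two minimizers $u,u'$ therefore satisfy $\langle g'(u)-g'(u'),u-u'\rangle=0$, and they coincide by (3).

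If $\tilde x^j=x^j$, then either test forces $e^j=0$. So $v^j=0$ whenever an algorithm stops, and (6) shows that $\tilde x^j$ is a solution. □

## 5 Convergence analysis

The analysis of both algorithms rests on the following inequality. Put $\tau=(1-\sigma)/(1+\sigma)$.

**Proposition 5.1.** *Let $f$ satisfy P1–P4 and one of P4\*, P4′, P4″, and let $g$ satisfy H2–H4. If Algorithm I or II does not stop at iteration $j$, then for every $x^*\in S(f,K)$,*

$$D(x^*,x^j)-D(x^*,x^{j+1})\ \ge\ \min\{\tau D(\tilde x^j,x^j),\ \nu(x^j,\tau)\}. \tag{11}$$

*Proof.* Write $x,\tilde x,x^+$ for $x^j,\tilde x^j,x^{j+1}$, and set

$$d=D(\tilde x,x)>0,\qquad \varepsilon=\gamma_j^{-1}e^j,\qquad w=\gamma_j^{-1}v^j=g'(x)-g'(\tilde x)+\varepsilon.$$

By (2), the function $A(z)=D(z,x)-D(z,x^+)$ is affine, with linear part $g'(x^+)-g'(x)$. We claim that

$$g'(x^+)-g'(x)=-tw\ \text{ for some }t\ge0,\qquad A(\tilde x)\ge\min\{\tau d,\nu(x,\tau)\}. \tag{12}$$

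This suffices. Indeed, (6) and Proposition 2.2(iii) give $\gamma_j\langle w,x^*-\tilde x\rangle\le f(\tilde x,x^*)\le0$, so that

$$A(x^*)=A(\tilde x)-t\langle w,x^*-\tilde x\rangle\ge A(\tilde x).$$

For Algorithm II, (9) gives $t=1$, and (10) gives $A(\tilde x)\ge(1-\sigma)d\ge\tau d$.

For Algorithm I, the test (7), combined with (4) when $\|\tilde x-x\|\ge1$, yields

$$\|\varepsilon\|_*\max\{1,\|\tilde x-x\|\}\le\sigma d. \tag{13}$$

Hence $|\langle\varepsilon,z-\tilde x\rangle|\le\sigma(1+\|z-x\|)d$ for every $z\in B$, by the triangle inequality. Now (2) with $y=\tilde x$ gives

$$D(z,x)+\langle w,z-\tilde x\rangle=D(z,\tilde x)+d+\langle\varepsilon,z-\tilde x\rangle\ \ge\ \big(1-\sigma-\sigma\|z-x\|\big)\,d. \tag{14}$$

We use (14) at $z=x$ and at $z=x^+$.

At $z=x$ it shows that $\langle w,x-\tilde x\rangle>0$. By (8), $\langle w,x^+-\tilde x\rangle=0$, and $g'(x^+)-g'(x)$ vanishes on $\ker w$, so it equals $-tw$ for some $t\in\mathbb R$. By (3),

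$$t\langle w,x-\tilde x\rangle=\langle g'(x)-g'(x^+),x-x^+\rangle\ge0.$$

Thus $t\ge0$. Moreover $A$ is constant on $H_j$, so $A(\tilde x)=A(x^+)=D(x^+,x)$.

If $\|x^+-x\|\le\tau$, then (14) at $z=x^+$ gives $D(x^+,x)\ge(1-\sigma-\sigma\tau)d=\tau d$. Otherwise (4) gives $D(x^+,x)\ge\nu(x,\tau)$. This proves (12). □

**Theorem 5.2.** *Let $f$ satisfy P1–P4 and one of P4\*, P4′, P4″. Let $g$ satisfy H1–H4, let $\{\gamma_j\}\subset(\theta,\bar\gamma]$, and suppose that $S(f,K)\neq\emptyset$. Then each of Algorithms I and II either stops at a solution or generates infinite sequences with the following properties.*

*i) The sequence $\{x^j\}$ is bounded, $\|\tilde x^j-x^j\|\to0$, and $\{\tilde x^j\}$ solves $\mathrm{EP}(f,K)$ asymptotically, that is,*
$$\liminf_{j\to\infty}f(\tilde x^j,y)\ge0\qquad\text{for all }y\in K.$$

*ii) Suppose that $f(\cdot,y)$ is weakly upper semicontinuous for each $y\in K$, or that P4″ holds (as it does for monotone $f$). Then every weak cluster point of $\{x^j\}$ lies in $S(f,K)$.*

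*iii) If the hypothesis of (ii) holds and $g$ satisfies H6, then $\{x^j\}$ converges weakly to a point of $S(f,K)$.*

*Proof.* By Proposition 4.1 we may assume that the sequences are infinite.

i) Fix $x^*\in S(f,K)$ and put $d_j=D(\tilde x^j,x^j)$. By (11), the sequence $\{D(x^*,x^j)\}$ is nonincreasing, and hence convergent. So $\{x^j\}$ is bounded by H1, and $\inf_j\nu(x^j,\tau)>0$ by H2. The left side of (11) tends to $0$, and therefore $d_j\to0$. By Proposition 2.1(iii),

$$\|\tilde x^j-x^j\|\to0,\qquad\|g'(\tilde x^j)-g'(x^j)\|_*\to0. \tag{15}$$

We also have $\|\gamma_j^{-1}e^j\|_*\to0$. For Algorithm I this follows from (13). For Algorithm II we have $\gamma_j^{-1}e^j=g'(\tilde x^j)-g'(x^{j+1})$, so it follows from (10) and Proposition 2.1(iii). Since $\gamma_j\le\bar\gamma$, we obtain $\|v^j\|_*\to0$. As $\{\tilde x^j\}$ is bounded,

$$\langle v^j,y-\tilde x^j\rangle\to0\qquad(y\in K). \tag{16}$$

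Together with (6), this proves (i).

ii) Let a subsequence $\{x^{j_k}\}$ converge weakly to $p$. By (15), so does $\{\tilde x^{j_k}\}$, and thus $p\in K$. In the weakly upper semicontinuous case, (i) gives $f(p,y)\ge\limsup_kf(\tilde x^{j_k},y)\ge0$ for all $y\in K$.

Under P4″, we use in turn the weak lower semicontinuity of $f(y,\cdot)$, Proposition 2.2(ii) applied to (6), and (16). They give

$$f(y,p)\le\liminf_{k\to\infty}f(y,\tilde x^{j_k})\le\lim_{k\to\infty}\langle v^{j_k},\tilde x^{j_k}-y\rangle=0\qquad(y\in K).$$

So $p\in S(f,K)$ by Proposition 2.2(i).

iii) Let $p$ and $q$ be weak cluster points of $\{x^j\}$. They are solutions by (ii), so the sequence

$$D(q,x^j)-D(p,x^j)=g(q)-g(p)+\langle g'(x^j),p-q\rangle$$

converges. By (15), $\langle g'(\tilde x^j),p-q\rangle$ converges too, and there are subsequences $\{y^k\}$ and $\{z^k\}$ of $\{\tilde x^j\}\subset K$ with weak limits $p$ and $q$. Then $\langle g'(y^k)-g'(z^k),p-q\rangle\to0$, and H6 forces $p=q$. The bounded sequence $\{x^j\}$ thus has exactly one weak cluster point, and converges weakly to it. □

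Theorem 5.2 contains Theorems 5.5 and 5.8 of [10]. For monotone $f$ and $\theta=0$ it contains Theorem 6.8 of [10], without the assumption that $f(x,\cdot)$ has a convex extension to an open set containing $K$.

We close by indicating which parts of the original proof have been removed.

For Algorithm I, Proposition 5.4 of [10] reaches $d_j\to0$ only at its end. It first applies a projection lemma from [8], and then bounds the errors by bounding $D$ on a neighborhood of the iterates. It next proves $D(x^{j+1},\tilde x^j)\to0$ and $\|x^j-\tilde x^j\|\to0$, and finally passes to the limit a second time in the three-point identity. Here (13), a slight sharpening of the first inequality in Lemma 5.3 of [10], bounds the whole error term in (14) by a multiple of $d$. The error is absorbed before any limit is taken. Thus $d_j\to0$ comes first, those intermediate steps are not needed, and one limit argument serves both algorithms.

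For monotone $f$, Section 6 of [10] associates an operator with the problem, proves it maximal monotone through a surjectivity criterion, and invokes demiclosedness of its graph. Here that development is replaced by Proposition 2.2(i)–(ii) and the single display in the proof of Theorem 5.2(ii).

Two smaller differences also matter. We apply H6 to $\{\tilde x^j\}$ rather than to $\{x^j\}$, because the points $x^j$ need not belong to $K$. In Proposition 3.1 we use an affine minorant rather than a subgradient at a relative interior point of $K$, because in infinite dimension such a point need not exist.
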